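\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Main Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\flex}{flex}
\DeclareMathOperator{\dfc}{def}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Flexible memory networks of high rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory pattern in a threshold-linear network is flexible if arbitrarily small changes of the weights suffice both to store it and to erase it. Curto, Degeratu and Itskov showed that an unconstrained network on $n$ neurons attains the maximum of $2^n-n-1$ flexible patterns exactly when it has rank $1$, and asked how flexibility depends on rank. We study how many patterns an unconstrained network of rank $r$ on $n\ge4$ neurons must lose. For $r\le 2n/3+1$ the minimum loss is exactly $r-1$. Among networks whose marginally stable principal submatrices are all singular, we find the exact minimum for every $r\le n-3$; it is given by a Tur\'an-type formula. In that class, full rank costs $\Omega(2^{n/3})$ patterns. In contrast, we construct a full-rank network with oscillatory modes that loses fewer than $n^2$. This order is optimal among dissipative networks. The Tur\'an-type bound rests on a counting result for nonsingular principal submatrices that holds over any field.
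\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A recurrent network can learn quickly if many activity patterns lie on the border between being stored and not being stored. Curto, Degeratu and Itskov \cite{CDI} made this idea precise for threshold-linear networks, building on the permitted sets of Hahnloser, Seung and Slotine \cite{HSS}. When every connection may be modified, they found that the networks with the most flexible patterns are those of rank $1$.

One might hope to strengthen this by showing that a network with \emph{nearly} maximal flexibility has low rank. Here we examine how far such a statement can go. The answer depends strongly on whether groups of neurons are allowed to sustain undamped oscillations.

\subsection{Networks and flexible cliques}

A threshold-linear network on the neurons $[n]=\{1,\dots,n\}$ has dynamics
\[
\dot x=-Dx+[Jx+b]_+ ,
\]
where $D$ is a positive diagonal matrix, $J$ is the real matrix of connection strengths, and $b$ is an input. We identify the network with $M=D-J$. As in \cite{CDI}, the diagonal of $M$ is assumed positive, and the \emph{rank} of the network is $\rank M$. All our networks are unconstrained, so every set of neurons is a clique and every entry of $M$, including the diagonal ones, may be perturbed.

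For nonempty $\sigma\subseteq[n]$, let $M_\sigma$ be the principal submatrix on $\sigma$ and put
\[
\chi_\sigma(x)=\det(x\,\Id+M_\sigma).
\]
We call $\sigma$ \emph{stable}, \emph{marginal} or \emph{unstable} according as the largest real part of a root of $\chi_\sigma$ is negative, zero or positive. This is the spectral description from \cite[Theorem 1.2]{CDI}; the stable sets are the stored memory patterns. We call $\sigma$ \emph{singular} if $\det M_\sigma=0$.

\begin{definition}[flexible clique, \cite{CDI}]
A set is \emph{maximally stable} if it is stable and no proper superset is stable. It is \emph{minimally unstable} if it is unstable and no proper subset is unstable. A set $\sigma$ is a \emph{flexible clique} of $M$ if every neighborhood of $M$ contains a network in which $\sigma$ is maximally stable and a network in which $\sigma$ is minimally unstable. The number of flexible cliques is denoted $\flex(M)$.
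\end{definition}

\subsection{Rigid cliques and oscillatory cliques}

Single neurons are always stable, so $\flex(M)\le 2^n-n-1$. It is convenient to count the patterns that are lost.

\begin{definition}[rigid clique, defect]
A set of at least two neurons is \emph{rigid} if it is not flexible. The \emph{defect} of $M$ is the number of rigid sets,
\[
\dfc(M)=2^n-n-1-\flex(M).
\]
\end{definition}

\noindent In these terms, \cite[Theorem 1.8]{CDI} says that $\dfc(M)=0$ if and only if $\rank M=1$. The Discussion of that paper asks for the relationship between flexibility and rank in general. We consider the extremal form of this problem.

\begin{question}
What is the smallest defect of a network of rank $r$ on $n$ neurons?
\end{question}

Every flexible clique is marginal. A set can be marginal because of a zero eigenvalue, which is a matter of rank, or because of a pair of nonzero imaginary eigenvalues.

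\begin{definition}[oscillatory clique]
A set is \emph{oscillatory} if it is marginal and nonsingular. A network is \emph{non-oscillatory} if it has no oscillatory set.
\end{definition}

\noindent Symmetric networks and rank $1$ networks are non-oscillatory, as is any network whose principal submatrices all have real spectrum.

\subsection{Statement of the Main Results}

Our first result makes no assumption on the network.

\begin{theorem}\label{thm:linear}
Let $n\ge4$. Every network of rank $r\le n-1$ on $n$ neurons has defect at least $r-1$. This bound is attained for every $1\le r\le 2n/3+1$. In that range the maximum flexibility of a rank $r$ network is therefore exactly $2^n-n-r$.
\end{theorem}

For non-oscillatory networks we can treat all but the top three ranks exactly. Put $\psi(m)=2^m-m-1$ and
\[
\Phi(n,q)=\psi(n_1)+\dots+\psi(n_q),
\]
where $n_1+\dots+n_q=n$ and each $n_i$ is $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. Thus $\Phi(n,q)$ counts the independent sets of size at least $2$ in the $q$-partite Tur\'an graph on $n$ vertices.

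\begin{theorem}\label{thm:turan}
Let $n\ge4$. For $1\le r\le n-3$, the smallest defect of a non-oscillatory network of rank $r$ on $n$ neurons is exactly
\[
\Phi(n,\,n-r+1).
\]
It is attained by a network whose principal submatrices all have real spectrum. A non-oscillatory network of rank at least $n-2$ has defect at least $\Phi(n-1,3)=\Omega(2^{n/3})$.
\end{theorem}

\noindent In particular, a non-oscillatory network with polynomially bounded defect must have nullity $\Omega(n/\log n)$, and nullity of that order is enough. Oscillatory cliques remove this restriction altogether. Call $M$ \emph{dissipative} if $M+M^T$ is positive semidefinite.

\begin{theorem}\label{thm:full}
For every $n\ge4$ there is a dissipative network $M$ of rank $n$ on $n$ neurons, with entries in $\{0,1,2\}$, such that
\[
\dfc(M)=\binom n2+\Big\lfloor\frac n2\Big\rfloor(n-2)<n^2 .
\]
Every set of four or more neurons is a flexible clique of $M$. On the other hand, every dissipative network of rank $r$ on $n$ neurons has defect at least $(r-1)(n-2)/8$.
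\end{theorem}

\noindent For $n=100$, a non-oscillatory network of full rank has more than $2\cdot10^{10}$ rigid cliques, while the network of Theorem~\ref{thm:full} has $9850$.

\subsection{Discussion}

Theorem~\ref{thm:linear} is a quantitative form of the rank $1$ theorem of \cite{CDI}, and Theorem~\ref{thm:full} limits every such improvement: once $n^2$ patterns may be lost, no upper bound on the rank remains.

The closest earlier work is \cite{CDI} itself, and our proof of Theorem~\ref{thm:linear} uses its topological criterion for rank $1$ completion. The later papers \cite{CDI2,CM} describe the patterns stored by symmetric networks, including perturbations of rank $1$ networks. Wheeler \cite{Wheeler} studies matrices of given rank on which all principal minors of one size vanish. We know of no earlier determination of the maximum flexibility in a rank greater than $1$. Treating nonsingular principal submatrices by matroid intersection is an established idea in systems analysis; see \cite{Murota}. The weighted count in Corollary~\ref{cor:count} is in the spirit of the Caro--Wei proof of Tur\'an's theorem.

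The extremal networks of Theorem~\ref{thm:turan} use weights of very different magnitudes and lie close to a rank $1$ matrix. Those of Theorems~\ref{thm:linear} and~\ref{thm:full} have small integer entries. We do not determine the minimum defect of non-oscillatory networks for $r\ge n-2$, or that of general networks for $r>2n/3+1$. For general networks of full rank, our results place it between $n-2$ and $n^2$.

Section~\ref{sec:matrix} contains the matrix theory we need. Section~\ref{sec:lower} proves the three lower bounds. Section~\ref{sec:chain} constructs the extremal networks for Theorems~\ref{thm:linear} and~\ref{thm:turan}, and Section~\ref{sec:full} constructs the network of Theorem~\ref{thm:full}.

\section{Matrix-theoretic results}\label{sec:matrix}

\subsection{Nonsingular principal submatrices and rank}

A symmetric matrix of rank $r$ has a nonsingular principal submatrix of size $r$. A general matrix may have no nonempty one at all. A nonzero diagonal, however, forces a fractional partition of the index set into nonsingular pieces. In this subsection $A$ is an $n\times n$ matrix over any field, and $\det A_\emptyset=1$.

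\begin{proposition}[fractional partition]\label{prop:frac}
Let $q\ge1$ be an integer. Suppose that all diagonal entries of $A$ are nonzero and that $\rank A\ge n-q+1$. Then there is a random set $\sigma\subseteq[n]$, always satisfying $\det A_\sigma\ne0$, that contains each index with probability exactly $1/q$.
\end{proposition}

\begin{proof}
We use Edmonds' theorem \cite{Edmonds}, \cite[Chapter 41]{Schrijver}. It states that if two matroids on one ground set have rank functions $r_1,r_2$, then every nonnegative vector $y$ with $y(U)\le\min\{r_1(U),r_2(U)\}$ for all $U$ is a convex combination of indicator vectors of common independent sets.

Take as ground set the columns $a_1,\dots,a_n$ of $A$ and the unit vectors $e_1,\dots,e_n$, regarded as $2n$ distinct elements. The first matroid is given by linear independence. In the second, a set is independent if it contains at most one element of each pair $\{a_i,e_i\}$. The common independent sets of size $n$ are the sets $\{a_i:i\in\sigma\}\cup\{e_i:i\notin\sigma\}$ with $\det A_\sigma\ne0$.

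Put $y(a_i)=1/q$ and $y(e_i)=1-1/q$. Clearly $y(U)\le r_2(U)$. Write $U=\{a_j:j\in C\}\cup\{e_i:i\notin R\}$, let $\rho$ be the rank of the submatrix of $A$ with rows $R$ and columns $C$, and let $m=|R|+|C|-n$. Then
\[
r_1(U)=n-|R|+\rho,\qquad y(U)=n-|R|+m/q,
\]
so we must show that $m\le q\rho$. We may assume $m>0$. Then $R$ meets $C$, so the submatrix contains a diagonal entry and $\rho\ge1$. It arises by deleting $n-m$ rows and columns in total, so $\rho\ge m-q+1$. Hence $m\le\rho+q-1\le q\rho$.

Edmonds' theorem now applies. Since $y$ has total weight $n$, only sets of size $n$ occur in the convex combination. Its coefficients give the required distribution.
\end{proof}

The function $\psi$ is convex on the nonnegative integers, with $\psi(0)=\psi(1)=0$. Consequently $\Phi(n,q)$ is the minimum of $\sum\psi(n_i)$ over all ways of writing $n$ as a sum of $q$ nonnegative integers. It is nondecreasing in $n$ and nonincreasing in $q$.

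\begin{corollary}\label{cor:count}
Under the hypotheses of Proposition~\ref{prop:frac}, at least $\Phi(n,q)$ sets of size at least $2$ are contained in some $\sigma$ with $\det A_\sigma\ne0$.
\end{corollary}

\begin{proof}
Let $N$ be the number of these sets, and let $m_i\ge1$ be the largest size of a nonsingular set containing $i$. Let each of the $N$ sets divide a unit weight equally among its members. Considering only the subsets of one nonsingular set of size $m_i$ containing $i$, we see that $i$ receives at least $\psi(m_i)/m_i$. Moreover, the random set of Proposition~\ref{prop:frac} gives
\[
\sum_{i=1}^n\frac1{m_i}=q\;\mathbb E\sum_{i\in\sigma}\frac1{m_i}\le q,
\]
because $m_i\ge|\sigma|$ for $i\in\sigma$.

Let $m\mapsto am-b$ be the affine function that agrees with $\psi$ at $\lfloor n/q\rfloor$ and $\lfloor n/q\rfloor+1$. Then $\Phi(n,q)=an-bq$. By convexity, $\psi(m)\ge am-b$ for all integers $m\ge0$, and $m=0$ gives $b\ge0$. Therefore
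\[
N\ge\sum_i\frac{\psi(m_i)}{m_i}\ge an-b\sum_i\frac1{m_i}\ge an-bq.\qedhere
\]
\end{proof}

\subsection{Stability and rank $1$ completions}

We collect some known facts. A real polynomial is \emph{Hurwitz} if all its roots have negative real part. A monic real polynomial with a negative coefficient has a root with positive real part. For cubics we have the Routh--Hurwitz criterion.

\begin{lemma}\label{lem:cubic}
Let $a_1>0$. The polynomial $x^3+a_1x^2+a_2x+a_3$ is Hurwitz if and only if $0<a_3<a_1a_2$. It has no root with positive real part if and only if $0\le a_3\le a_1a_2$.
\end{lemma}

\begin{lemma}[Hutchinson \cite{Hutchinson}, Kurtz \cite{Kurtz}]\label{lem:kurtz}
If $a_0,\dots,a_m>0$ and $a_k^2>4a_{k-1}a_{k+1}$ for $0<k<m$, then all roots of $\sum_k a_kx^{m-k}$ are real and negative.
\end{lemma}

\begin{lemma}[{\cite[Proposition 3.9 and Lemma 3.11]{CDI}}]\label{lem:completion}
Let $A$ be a real $n\times n$ matrix with positive diagonal, and let $G$ be a graph on $[n]$ whose clique complex has vanishing first integral homology. If $\det A_\sigma=0$ for every clique $\sigma$ of $G$ of size $2$ or $3$, then some real rank $1$ matrix agrees with $A$ on the diagonal and at all positions $(i,j)$ with $ij$ an edge of $G$.
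\end{lemma}

\begin{lemma}\label{lem:diss}
Let $A=S+K$ be real, with $S$ symmetric positive semidefinite and $K$ skew-symmetric. Every eigenvalue of $-A$ has real part at most $0$. An eigenvalue with real part $0$ exists if and only if some complex eigenvector of $K$ lies in $\ker S$.
\end{lemma}

\begin{proof}
If $Ay=\lambda y$ and $\|y\|=1$, then $\operatorname{Re}\lambda=y^*Sy\ge0$, with equality exactly when $Sy=0$. On $\ker S$ the matrices $A$ and $K$ agree.
\end{proof}

Finally, writing $\one$ for the all-ones vector, we will use the rank $1$ update formula
\begin{equation}\label{eq:update}
\det(x\,\Id+N+\one\one^T)=\det(x\,\Id+N)\,\big(1+\one^T(x\,\Id+N)^{-1}\one\big).
\end{equation}

\section{Lower bounds on the defect}\label{sec:lower}

Stability and instability both persist under small perturbations. This gives the following observation; compare \cite[Lemma 4.1]{CDI}.

\begin{lemma}\label{lem:rigid}
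A set of at least two neurons is rigid if it is contained in a stable set or contains an unstable set. The containment need not be proper.
\end{lemma}

\subsection{Arbitrary networks}

\begin{proposition}\label{prop:linear}
If $n\ge4$ and $\dfc(M)=k\le n-3$, then $\rank M\le k+1$.
\end{proposition}

\begin{proof}
A flexible pair is marginal, and hence singular because its trace is positive. By Lemma~\ref{lem:cubic} with $a_2=0$, a triple that is not unstable and whose three pairs are singular is itself singular.

We first show that no set of at most four neurons is unstable. An unstable set of size at most $3$ would give at least $2^{n-3}>n-3$ rigid sets. If all pairs and triples in a set $\sigma$ of size $4$ are flexible, then they are singular, so $M_\sigma$ has rank $1$ by Lemma~\ref{lem:completion} and $\sigma$ is marginal. An unstable set of size $4$ therefore has a rigid proper subset, and would give at least $2^{n-4}+1>n-3$ rigid sets.

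Let $H$ be the graph of rigid pairs. It has at most $n-3$ edges and so at least three components. The clique complex of its complement $G$ is then a join of at least three nonempty complexes, and is simply connected. All cliques of $G$ of size $2$ or $3$ are singular. By Lemma~\ref{lem:completion}, $M=R+N$, where $R$ has rank $1$ and $N_{ij}=0$ unless $ij$ is an edge of $H$. Conjugation by an invertible diagonal matrix preserves rank, flexibility and every $\chi_\sigma$, so we may assume that $R_{ij}=w_j$, where $w_j=M_{jj}>0$.

Suppose that $c=-N_{ij}N_{ji}\ne0$ for some edge $ij$ of $H$. Choose neurons $v,v'$ from two further components of $H$. Let $X$ be $\{v\}$ or $\{v,v'\}$, and put
\[
w=\sum_{l\in X}w_l,\qquad s=w_i+w_j,\qquad d=\det M_{\{i,j\}}.
\]
Treating $R$ as a rank $1$ update of $N$ gives
\[
\chi_{\{i,j\}\cup X}(x)=x^{|X|-1}\big(x^3+(s+w)x^2+dx+cw\big).
\]
The set $\{i,j,v,v'\}$ is not unstable, so Lemma~\ref{lem:cubic} gives $c>0$ and $d\ge cw/(s+w)$ for $w=w_v+w_{v'}$. The right side is strictly increasing in $w$. The inequality is therefore strict for $w=w_v$, and $\{i,j,v\}$ is stable. But then $\{i,v\}$ is rigid, contrary to the choice of $v$.

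Thus $N$ has at most one nonzero entry for each edge of $H$, and $\rank M\le1+k$.
\end{proof}

\subsection{Non-oscillatory networks}

\begin{proposition}\label{prop:turan}
A non-oscillatory network of rank $r$ satisfies
\[
\dfc(M)\ge\min\{\Phi(n,n-r+1),\ \Phi(n-1,3)\}.
\]
\end{proposition}

\begin{proof}
Every nonempty nonsingular set is stable or unstable. If all of them are stable, then Corollary~\ref{cor:count} and Lemma~\ref{lem:rigid} give $\Phi(n,n-r+1)$ rigid sets.

Otherwise, let $\tau$ be inclusion-minimal among the nonsingular unstable sets, and let $t=|\tau|\ge2$. Remove one neuron from $\tau$ to obtain $\tau'$. Then $M_{\tau'}$ has size $t-1$ and rank at least $t-2$, and all nonempty nonsingular subsets of $\tau'$ are stable. By Corollary~\ref{cor:count}, $\tau'$ has at least $\Phi(t-1,2)$ rigid subsets. The $2^{n-t}$ supersets of $\tau$ are also rigid. Hence
\[
\dfc(M)\ge\Phi(t-1,2)+\psi(n-t)\ge\Phi(n-1,3).\qedhere
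\]
\end{proof}

\subsection{Dissipative networks}

\begin{proposition}\label{prop:disslower}
A dissipative network of rank $r$ satisfies $\dfc(M)\ge(r-1)(n-2)/8$.
\end{proposition}

\begin{proof}
Write $M=S+K$, where $S$ is the Gram matrix of $n$ nonzero vectors and $K$ is skew-symmetric. Let $H$ be the graph of stable pairs. Since $\det M_{\{i,j\}}=\det S_{\{i,j\}}+K_{ij}^2$, two neurons are nonadjacent in $H$ exactly when their vectors are parallel and $K_{ij}=0$. Take a maximal matching in $H$, with $\nu$ edges. The principal submatrix on the unmatched neurons has rank at most $1$, so $r\le4\nu+1$.

For each matching edge $ij$ and each other neuron $v$, one of $\{i,v\}$, $\{j,v\}$, $\{i,j,v\}$ is stable. Indeed, suppose the first two are not. On $\{i,j,v\}$ we then have $S=uu^T$ for a real vector $u$ with no zero entry, and the only nonzero entries of $K$ are $K_{ij}=-K_{ji}\ne0$. None of the eigenvectors $e_v$ and $e_i\pm\ii e_j$ is orthogonal to $u$, so the triple is stable by Lemma~\ref{lem:diss}.

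Each stable set arises from at most two choices of $(ij,v)$. Thus $\dfc(M)\ge\nu(n-2)/2$, and the bound follows.
\end{proof}

\section{Chain networks}\label{sec:chain}

\subsection{The construction}

Divide $[n]$ into $q\ge2$ nonempty blocks of consecutive integers, called \emph{chains}. Let $T_{i,i+1}=t_i>0$ when $i$ and $i+1$ lie in the same chain, and let all other entries of $T$ be zero. The associated \emph{chain network} is
\[
M=\one\one^T-T.
\]
The matrix $T$ has rank $n-q$, and $\one$ lies in neither its row space nor its column space. Hence
\begin{equation}\label{eq:rank}
\rank M=n-q+1.
\end{equation}

An \emph{interval} is a nonempty set $I$ of consecutive neurons within one chain. Its weight $\mu_I$ is the product of the $t_i$ with $i,i+1\in I$, so single neurons have weight $1$. The maximal intervals contained in $\sigma$ are the \emph{runs} of $\sigma$. Expanding the inverse in \eqref{eq:update} as a finite geometric series, we find that the network $M+\diag(u_1,\dots,u_n)$ has
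\begin{equation}\label{eq:chain}
\chi_\sigma(x)=\prod_{i\in\sigma}(x+u_i)+\sum_{I\subseteq\sigma}\mu_I\prod_{i\in\sigma\setminus I}(x+u_i),
\end{equation}
where $I$ ranges over intervals. If the longest run of $\sigma$ has $m$ elements, put
\[
\Lambda_\sigma(x)=\sum_{I\subseteq\sigma}\mu_Ix^{-|I|},\qquad p_\sigma(x)=x^m\big(1+\Lambda_\sigma(x)\big).
\]
The polynomial $p_\sigma$ is monic of degree $m$ and has positive coefficients. For $M$ itself, $\chi_\sigma=x^{|\sigma|-m}p_\sigma$. In particular, $\sigma$ is singular exactly when it has at least two runs.

We use two choices of weights. A chain network is \emph{graded} if $t_i=\theta^{3^{i-1}}$ with $0<\theta<1/(4n^2)$. It is \emph{short} if every chain has at most three neurons and all $t_i=6$.

\begin{lemma}\label{lem:weights}
In a graded network, every $p_\sigma$ has only real negative roots. In a short network, $p_\sigma$ is Hurwitz unless $\sigma$ is a chain of three neurons, in which case $p_\sigma=(x+3)(x^2+12)$.
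\end{lemma}

\begin{proof}
In the graded case write $p_\sigma=\sum a_kx^{m-k}$, and let $0<k<m$. Suppose that the leftmost interval of size $k+1$ in $\sigma$ ends at $j+1$. Then $a_{k+1}\le n\theta^{3^{j-1}}$ and $a_{k-1}\le n$. Removing the last neuron of that interval shows that
\[
a_k\ge\prod_{i<j}\theta^{3^{i-1}}=\theta^{(3^{j-1}-1)/2}.
\]
Thus $a_k^2>4a_{k-1}a_{k+1}$, and Lemma~\ref{lem:kurtz} applies.

In the short case there is nothing to prove if $m\le2$. Otherwise, suppose that $\sigma$ has $s$ neurons and contains $l$ intervals of size $2$ and $k\ge1$ intervals of size $3$. Then $p_\sigma=x^3+sx^2+6lx+36k$. Since $s\ge3k$ and $l\ge2k$, we have $6sl\ge36k$, with equality only if $\sigma$ is a single chain. Now apply Lemma~\ref{lem:cubic}.
\end{proof}

\subsection{Flexible cliques of chain networks}

A marginal set need not be flexible, and here the subsets and supersets of $\sigma$ can have large Jordan blocks at $0$. We construct the two required perturbations separately. The phrase ``can be made'' will always refer to arbitrarily small perturbations.

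\begin{lemma}[forgetting]\label{lem:forget}
In a graded or short network, every set $\sigma$ with at least two runs can be made minimally unstable.
\end{lemma}

\begin{proof}
Let $I$ be a shortest run of $\sigma$, let $L=|I|$, and let $Y=\sigma\setminus I$. For small $\rho>0$, close $I$ into a cycle by adding $\rho^L/\mu_I$ to the entry of $T$ in position $(\max I,\min I)$. In this proof $\chi$ refers to the perturbed network, while $\Lambda$ and $p$ refer to the original one.

We will find a root $\xi_Y\in(0,\rho)$ of $\chi_\sigma$ that exceeds the real part of every root of $\chi_\tau$, for all $\tau\subsetneq\sigma$. Adding $\eta\,\Id$ to the network, with $\eta$ slightly smaller than $\xi_Y$, then leaves $\sigma$ unstable and makes all its proper subsets stable.

First consider the sets $I\cup X$ with $\emptyset\ne X\subseteq Y$. By \eqref{eq:update}, $\chi_{I\cup X}=x^{|X|}F_X$, where
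\[
F_X(x)=(x^L-\rho^L)\big(1+\Lambda_X(x)\big)+h_\rho(x).
\]
Here $h_\rho$ is the sum of the entries of the adjugate of $x\,\Id-T_I$ for the perturbed $T$. Each such entry is a power of $x$ times the weight of a path along the cycle. Thus $h_\rho$ is positive for $x>0$ and tends to $x^L\Lambda_I(x)$ as $\rho\to0$.

We have $F_X(x)\to-\infty$ as $x\downarrow0$, and $F_X(x)>0$ for $x\ge\rho$. The largest real zero $\xi_X$ of $F_X$ therefore lies in $(0,\rho)$. If $X\ne Y$, then $\Lambda_Y>\Lambda_X$ on the positive axis, so $F_Y(\xi_X)<0$ and
\begin{equation}\label{eq:mono}
\xi_X<\xi_Y .
\end{equation}

To locate the other roots, let $m$ be the size of the longest run of $X$, and let $c=p_X(0)>0$. The monic polynomial
\[
x^mF_X(x)=(x^L-\rho^L)p_X(x)+x^mh_\rho(x)
\]
tends to $x^{\min(m,L)}p_{I\cup X}(x)$. By Lemma~\ref{lem:weights}, $\min(m,L)$ of its roots tend to $0$ and the others eventually have negative real part. Substitute $x=\rho y$ and divide by $\rho^{\min(m,L)}$. The result tends to
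\[
\mu_Iy^m\quad(m<L),\qquad (c+\mu_I)y^L-c\quad(m=L),\qquad c(y^L-1)\quad(m>L).
\]
The small roots, divided by $\rho$, converge to the roots of this limit. If $m<L$, they are all $o(\rho)$. If $m\ge L$, the limits are $\kappa_X\zeta$, where $\kappa_X>0$ and $\zeta$ ranges over the $L$th roots of unity. In that case $\xi_X$ is the root corresponding to $\zeta=1$.

Since $I$ is a shortest run, $X=Y$ has $m\ge L$, so $\xi_Y=(\kappa_Y+o(1))\rho$ with $\kappa_Y>0$. By \eqref{eq:mono}, $\kappa_X\le\kappa_Y$ whenever $\kappa_X$ is defined. Hence $\operatorname{Re}(\kappa_X\zeta)<\kappa_Y$ for $\zeta\ne1$. Together with \eqref{eq:mono}, this proves the claim for $\tau=I\cup X$ and small $\rho$.

Next let $\tau=I$. The coefficients of $\chi_I$ differ from those of $p_I$ by $O(\rho^L)$. Either $p_I$ is Hurwitz, or $L=3$ and $p_I$ has simple roots with nonpositive real parts. In both cases all real parts are less than $\xi_Y$ for small $\rho$.

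Finally, suppose that $I\not\subseteq\tau$. If $\tau$ misses an endpoint of $I$, its submatrix is unchanged and it is not unstable. Otherwise $\tau$ has at least two runs and does not contain the whole cycle. Every path in $\tau$ that uses the new entry has at most $L-1$ neurons, so
\[
\chi_\tau(x)=x^{|\tau|}\big(1+\Lambda_\tau(x)+\rho^LQ(1/x)\big)
\]
for a fixed polynomial $Q$ of degree at most $L-1$. On the half-plane $\operatorname{Re}x\ge\kappa_Y\rho/2$, the last term is uniformly $O(\rho)$. Since $p_\tau$ is Hurwitz, $1+\Lambda_\tau$ is bounded away from zero on $\operatorname{Re}x>0$. So for small $\rho$ all roots have real part less than $\kappa_Y\rho/2<\xi_Y$.
\end{proof}

\begin{lemma}[learning]\label{lem:learn}
In a graded or short network, every set $\sigma$ that meets at least two chains can be made maximally stable.
\end{lemma}

\begin{proof}
Choose $a,b\in\sigma$ in different chains $A,B$, and put $Z=([n]\setminus\sigma)\cup\{a,b\}$. Let $M'$ be obtained from $M$ by adding $\eta>0$ to the diagonal entries outside $Z$, and write $\chi'$ for its polynomials.

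\emph{Step 1: for small $\eta$, we have $\chi'_\sigma=xh(x)$ with $h$ Hurwitz.}
Let $s=|\sigma|$, and let $m\le s-1$ be the size of the longest run. No interval contains both $a$ and $b$, so \eqref{eq:chain} gives
\[
h(x)=x(x+\eta)^{s-2}+\sum_{I\cap\{a,b\}=\emptyset}\mu_I\,x(x+\eta)^{s-2-|I|}+\sum_{I\cap\{a,b\}\ne\emptyset}\mu_I(x+\eta)^{s-1-|I|},
\]
with sums over intervals in $\sigma$. This polynomial is positive on $[0,\infty)$. It tends to $x^{s-1-m}p_\sigma(x)$ as $\eta\to0$, so only its $s-1-m$ small roots need attention. We have
\[
\eta^{-(s-1-m)}h(\eta y)\longrightarrow c\,y(y+1)^{s-2-m}+c'(y+1)^{s-1-m},
\]
where $c$ and $c'$ are the total weights of the longest runs that avoid and meet $\{a,b\}$, respectively. Here $c+c'>0$, and $c=0$ if $m=s-1$. The limit has degree $s-1-m$, and its roots are negative, except for a simple root at $0$ when $c'=0$. The root of $h$ corresponding to that simple root is real, and hence negative. This proves Step 1. Fix such an $\eta$.

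\emph{Step 2: a rank $1$ perturbation.}
Let $I_a$ be the run of $\sigma$ containing $a$. For $i\in A$ define
\[
f_i=\begin{cases}1& i\in I_a,\ i\ge a,\\-1&\text{otherwise,}\end{cases}
\qquad
g_i=\begin{cases}1& i\in I_a,\ i\le a,\\-1&\text{otherwise.}\end{cases}
\]
Define $f,g$ on $B$ in the same way from $b$ and its run $I_b$, but with opposite signs. Set them to zero on the other chains. We claim that $\sigma$ is maximally stable in $M''=M'+\e fg^T$ for all small $\e>0$.

Write $M'=\one\one^T+U$, and let $\tau\supseteq\sigma$. The matrix $U_\tau$ has one upper bidiagonal block for each run $I$ of $\tau$. Its diagonal entries are $0$ on $Z$ and $\eta$ elsewhere. If $I$ avoids $Z$, the block has positive determinant. If $I$ meets $Z$, the block has nullity $1$. Its right kernel is then spanned by a nonnegative vector $r_I$ whose support extends from $\min I$ to $\min(I\cap Z)$. Its left kernel is spanned by a nonnegative vector $\ell_I$ whose support extends from $\max(I\cap Z)$ to $\max I$. Normalize both vectors to have sum $1$.

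If three or more runs of $\tau$ meet $Z$, then $M''_\tau$ is singular, since it differs from $U_\tau$ by a matrix of rank at most $2$. Otherwise the only runs meeting $Z$ are the run $I$ containing $a$ and the run $I'$ containing $b$. Then $U_\tau$ has nullity $2$. For matrices $C_1,C_2$ with two columns we therefore have
\[
\det(U_\tau+C_1C_2^T)=\gamma\,\det\big([\ell_I\ \ell_{I'}]^TC_1\big)\det\big(C_2^T[r_I\ r_{I'}]\big),
\]
with $\gamma$ independent of $C_1,C_2$; this is seen by reducing $U_\tau$ to $\diag(1,\dots,1,0,0)$ with row and column operations. Taking $C_1=[e_{\max I}\ e_{\max I'}]$ and $C_2=[e_{\min I}\ e_{\min I'}]$ makes the left side $\mu_I\mu_{I'}$ times a power of $\eta$, so $\gamma>0$. It follows that
\[
\det M''_\tau=\gamma\,\e\,\Delta_f\Delta_g,\qquad \Delta_f=f^T(\ell_I-\ell_{I'}),\quad \Delta_g=g^T(r_I-r_{I'}).
\]
By the description of the supports, $\Delta_f$ is $2$, $0$ or $-2$ according as none, one or both of $I,I'$ extend past the right ends of $I_a,I_b$. The same holds for $\Delta_g$ with left ends. There are three cases.

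If $\Delta_f=\Delta_g=2$, then $\tau=\sigma$, because $\tau\setminus\sigma\subseteq I\cup I'$. The simple root $0$ from Step 1 stays real, and it becomes negative because the determinant is positive. So $\sigma$ is stable.

If $\Delta_f\Delta_g\le0$, then $\det M''_\tau\le0$, and $\tau$ is not stable.

If $\Delta_f=\Delta_g=-2$, then each of $I,I'$ contains at least three elements of $Z$. Every interval misses $I$ or $I'$, so \eqref{eq:chain} shows that $0$ is a root of $\chi'_\tau$ of some multiplicity $k\ge3$. The rank $1$ perturbation changes $\chi'_\tau$ to $\chi'_\tau+\e h_1$, where $h_1$ is fixed and $h_1(0)\ne0$. The $k$ small roots are then asymptotic to the $k$th roots of a fixed nonzero multiple of $\e$. Since $k\ge3$, one of them has positive real part, and $\tau$ is unstable.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:linear} and~\ref{thm:turan}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:linear}}]
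Let $M$ have rank $r\le n-1$. Either $\dfc(M)\ge n-2\ge r-1$, or Proposition~\ref{prop:linear} applies and again gives $\dfc(M)\ge r-1$.

Now let $r\le2n/3+1$ and $q=n-r+1$. Then $q\ge n/3>1$, so there is a short network with $q$ chains. It has rank $r$ by \eqref{eq:rank}. Its $n-q=r-1$ intervals of size $2$ are stable, hence rigid. Every set meeting two chains is flexible by Lemmas~\ref{lem:forget} and~\ref{lem:learn}. It remains to show that, for a chain $C=\{i,i+1,i+2\}$, both $C$ and $\{i,i+2\}$ are flexible.

Change the two weights in $C$ from $6$ to a nearby value $t$. Then $\chi_C=x^3+3x^2+2tx+t^2$, so $C$ is stable for $t<6$ and unstable for $t>6$. Its proper supersets remain singular, and none of its proper subsets is unstable. Thus $C$ is flexible.

The pair $\{i,i+2\}$ can be made minimally unstable by Lemma~\ref{lem:forget}. To make it maximally stable, take $t$ slightly greater than $6$, and then set $T_{i,i+2}=\delta>0$ with $\delta$ so small that $C$ stays unstable. The pair now has determinant $\delta$ and is stable. Any proper superset $\tau\ne C$ meets two chains, so $T_\tau$ has at least two nilpotent diagonal blocks and nullity at least $2$. Hence $\tau$ is singular.
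\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:turan}}]
Put $q=n-r+1$. If $q\ge4$, then
\[
\Phi(n,q)\le\Phi(n,4)\le\Phi(n-1,3)+\psi(1)=\Phi(n-1,3).
\]
If $q\le3$, then $\Phi(n,q)\ge\Phi(n-1,3)$. Both lower bounds thus follow from Proposition~\ref{prop:turan}.

For the construction, take a graded network with chains of sizes $n_1,\dots,n_q$. It has rank $r$, and its principal submatrices have real spectrum by Lemma~\ref{lem:weights}. Each chain is stable, so its subsets of size at least $2$ are rigid. Every set meeting two chains is flexible by Lemmas~\ref{lem:forget} and~\ref{lem:learn}. The defect is therefore $\psi(n_1)+\dots+\psi(n_q)$, which equals $\Phi(n,q)$ when the sizes are as equal as possible.
\end{proof}

\begin{remark}
It was also asked in \cite{CDI} whether all networks of a given rank have the same flexibility. They do not. For $3\le r\le n-1$, the graded networks with chain sizes $(r,1,\dots,1)$ and $(r-1,2,1,\dots,1)$ both have rank $r$, and their defects are $\psi(r)>\psi(r-1)+1$.
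\end{remark}

\section{A flexible network of full rank}\label{sec:full}

\subsection{Identical oscillators with global inhibition}

Let $n\ge4$ be even. Group the neurons into \emph{couples} $\{1,2\},\{3,4\},\dots$, and write $v'$ for the partner of $v$. Define
\begin{equation}\label{eq:osc}
M=\one\one^T+K,\qquad K=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus\dots\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
This network is dissipative. A \emph{single} of $\sigma$ is a neuron of $\sigma$ whose partner is not in $\sigma$. If $\sigma$ consists of $p$ couples and $s$ singles, then \eqref{eq:update} gives
\begin{equation}\label{eq:oscchi}
\chi_\sigma(x)=x^s(x^2+1)^p\Big(1+\frac sx+\frac{2px}{x^2+1}\Big).
\end{equation}

Divide $\sigma$ into three classes: its singles, the odd members of its couples, and the even members of its couples. Let $V_\sigma\subseteq\mathbb R^\sigma$ consist of the vectors whose coordinates sum to zero on each class. Both $V_\sigma$ and $V_\sigma^\perp$ are invariant under $M_\sigma$. On $V_\sigma$ the matrix $M_\sigma$ acts as $K_\sigma$, so its eigenvalues there have real part $0$. For nonempty $\sigma$, the factor of $\chi_\sigma$ coming from $V_\sigma^\perp$ is
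\[
x+s\quad(p=0),\qquad x^2+2px+1\quad(s=0),\qquad x^3+(s+2p)x^2+x+s\quad(p,s>0),
\]
and each of these is Hurwitz. Hence $\sigma$ is stable if $p,s\le1$, and marginal otherwise. We will show that every marginal set with at least three neurons is flexible.

\subsection{Forgetting and learning}

\begin{lemma}[forgetting]\label{lem:oscforget}
In any dissipative network, every marginal set $\sigma$ with $|\sigma|\ge3$ can be made minimally unstable.
\end{lemma}

\begin{proof}
Let $S$ and $K$ denote, in this proof, the symmetric and skew-symmetric parts of $M_\sigma$. By Lemma~\ref{lem:diss}, $\ker S$ contains a real $K$-invariant subspace $\Pi$ that is either a line on which $K$ vanishes or a plane on which $K$ has nonreal eigenvalues. Add to $S$ a small positive multiple of the orthogonal projection onto $\Pi^\perp$, so that $\ker S=\Pi$. Then conjugate by an orthogonal matrix near the identity so that all Pl\"ucker coordinates of $\Pi$ are nonzero. The set $\sigma$ is still marginal. A nonzero vector in the complexification $\Pi_{\mathbb C}$ now has at most $\dim\Pi-1$ zero coordinates.

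Suppose that a nonempty $\tau\subsetneq\sigma$ is not stable. Lemma~\ref{lem:diss} gives a nonzero vector $y$ supported on $\tau$ and a scalar $\lambda$ such that $y^*Sy=0$ and $Ky-\lambda y$ vanishes on $\tau$. Thus $y\in\Pi_{\mathbb C}$, which forces $\dim\Pi=2$ and $|\tau|=|\sigma|-1\ge2$. The vector $Ky-\lambda y\in\Pi_{\mathbb C}$ has at least two zero coordinates, so it is zero. Then $\lambda$ is nonreal, and $y,\bar y$ span $\Pi_{\mathbb C}$. This puts $\Pi$ in a coordinate hyperplane, a contradiction.

All proper subsets are therefore stable. Subtracting a small positive multiple of $\Id$ makes $\sigma$ minimally unstable.
\end{proof}

\begin{lemma}[learning]\label{lem:osclearn}
In the network \eqref{eq:osc}, every marginal set $\sigma$ with $|\sigma|\ge3$ can be made maximally stable.
\end{lemma}

\begin{proof}
It suffices to make all proper supersets unstable while keeping $\sigma$ marginal, since we may then add a small positive multiple of $\Id$.

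Let $P$ be the coordinate projection onto the neurons outside $\sigma$, and put $M'=M-\e P$. For $\tau\supsetneq\sigma$, let $Q$ be the orthogonal projection onto $V_\tau$. It is also the spectral projection of $M_\tau$ for the eigenvalues on the imaginary axis. By first-order perturbation theory \cite[Chapter II]{Kato}, the corresponding eigenvalues of $-M'_\tau$ have sum $\e\tr(QP_\tau)+O(\e^2)$. So $\tau$ is unstable for small $\e>0$ unless every vector in $V_\tau$ is supported in $\sigma$. Call such a $\tau$ \emph{exceptional}, and fix a small $\e$. All later changes will be small enough to preserve the instabilities already obtained.

The support of $V_\tau$ contains all singles of $\tau$ if there are at least two, and all couples of $\tau$ if there are at least two. Let $\sigma$ have $p$ couples and $s$ singles.

If $p\ge1$, an exceptional $\tau$ contains no new couple. Its new neurons are then singles, and this is possible only if $s=0$ and $\tau=\sigma\cup\{v\}$.

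If $p=0$, then $s\ge3$, and an exceptional $\tau$ contains at most one couple. At least two singles of $\sigma$ remain single in $\tau$, so $\tau$ has no new single. Thus $\tau=\sigma\cup\{v,v'\}$ for a couple disjoint from $\sigma$, or $\tau=\sigma\cup\{a'\}$ for some $a\in\sigma$.

In all cases the sets $\tau\setminus\sigma$, for exceptional $\tau$, are pairwise disjoint. We may therefore change the entries between $\sigma$ and $\tau\setminus\sigma$ separately for each exceptional $\tau$. If $p,s\ge1$, there is nothing left to do.

\emph{Case 1: $s=0$.} Here $p\ge2$. Let $\tau=\sigma\cup\{v\}$, choose a unit vector $y\in V_\sigma$, and add $\delta(ye_v^T-e_vy^T)$ to $M'$. The space $V_\sigma$ and its orthogonal complement in $\mathbb R^\tau$ are invariant under $M'_\tau$. Hence $R=(x\,\Id+M'_\tau)^{-1}$ satisfies
\[
y^TRe_v=e_v^TRy=0,\qquad y^TRy=\frac{x}{x^2+1},\qquad e_v^TRe_v=\frac{\chi_\sigma(x)}{\det(x\,\Id+M'_\tau)}.
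\]
The perturbation multiplies $\det(x\,\Id+M'_\tau)$ by $1+\delta^2(y^TRy)(e_v^TRe_v)$. With $k(x)=x^2+2px+1$, the new polynomial of $\tau$ is therefore
\[
(x^2+1)^{p-2}\Big[(x^2+1)\big((x-\e)k(x)+x^2+1\big)+\delta^2xk(x)\Big].
\]
For $\delta=0$ the bracket has a simple root at $\ii$. This root moves to
\[
\ii+\frac{\delta^2}{2(\e-\ii)}+O(\delta^4),
\]
which has positive real part for small $\delta>0$. So $\tau$ becomes unstable, and $M_\sigma$ is unchanged.

\emph{Case 2: $p=0$.} We make the sum of the $4\times4$ principal minors on each exceptional $\tau$ negative. This sum is a coefficient of $\chi_\tau$, so $\tau$ will be unstable. Fix a small $\delta>0$.

For $\tau=\sigma\cup\{v,v'\}$, choose $b\in\sigma$. Add $\delta$ in position $(b,v)$ and $-K_{vv'}\delta$ in position $(v',b)$. Within $\tau$, the rows and columns indexed by $\sigma\setminus\{b\}$ consist of ones. So only the sets $\{b,v,v',c\}$ with $c\in\sigma\setminus\{b\}$ contribute to the sum. Eliminating $c$ shows that each contributes
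\[
\det\begin{pmatrix}0&\delta&0\\0&-\e&K_{vv'}\\-K_{vv'}\delta&-K_{vv'}&-\e\end{pmatrix}=-\delta^2 .
\]
These exceptional sets are now unstable.

For the remaining ones, order $\sigma$ cyclically and write $a^+$ for the successor of $a$. For each $a\in\sigma$, add $K_{aa'}\delta$ in position $(a^+,a')$. Let $C$ be the skew-symmetric matrix on $\sigma$ with $C_{aa^+}=1=-C_{a^+a}$ and all other entries zero. It is well defined because $s\ge3$, and $C\one=0$. Finally, add $\eta C$ to the block on $\sigma$, where $\eta>0$ is chosen last. That block becomes $\one\one^T+\eta C$, so $\sigma$ is still marginal.

Consider $\tau=\sigma\cup\{a'\}$, and put $b=a^+$. We expand its $4\times4$ principal minors in $\eta$.
\begin{itemize}
\item A minor that omits $a$ or $a'$ has three columns equal to $\one+O(\eta)$, so it is $O(\eta^2)$.
\item In a minor on $\{a,a',c,d\}$ with $b\notin\{c,d\}$, subtract row $c$ from row $d$ and column $c$ from column $d$. Row and column $d$ become $O(\eta)$, and their common entry is $0$ because $C$ is skew-symmetric. This minor is also $O(\eta^2)$.
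\item For the minor on $\{a,a',b,c\}$, put $\Gamma_c=C_{ab}+C_{bc}+C_{ca}$. The diagonal entry at $c$ is $1$, and its Schur complement, in the order $a,a',b$, is
\[
\begin{pmatrix}
O(\eta^2)&K_{aa'}+O(\eta)&\eta\Gamma_c+O(\eta^2)\\
-K_{aa'}+O(\eta)&-\e&O(\eta)\\
O(\eta)&K_{aa'}\delta+O(\eta)&O(\eta^2)
\end{pmatrix}.
\]
Its determinant is $-\delta\eta\Gamma_c+O(\eta^2)$.
\end{itemize}
Since $\Gamma_a=\Gamma_b=0$ and the rows and columns of $C$ sum to zero, we have $\sum_{c\ne a,b}\Gamma_c=sC_{ab}=s$. The sum of the minors is thus $-s\delta\eta+O(\eta^2)$, which is negative for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:full}}]
For even $n$, take the network \eqref{eq:osc}. For odd $n$, take that network on $n+1$ neurons and delete one neuron. In either case $M$ is dissipative with entries in $\{0,1,2\}$, and \eqref{eq:oscchi} gives $\det M=1$.

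The $\lfloor n/2\rfloor(n-2)$ triples that contain a couple are stable, and every pair of neurons lies in such a triple. These triples and all $\binom n2$ pairs are therefore rigid. Every other set of at least three neurons is marginal. It is flexible by Lemmas~\ref{lem:oscforget} and~\ref{lem:osclearn}; for odd $n$ we restrict the perturbations to the remaining neurons. This gives the stated value of the defect. The lower bound for dissipative networks is Proposition~\ref{prop:disslower}.
\end{proof}

\end{document}
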